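# Ord-Horn Constraints under Henkin Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rydval, Semanišinová, and Wrona proved that quantified constraints over the relation $\mathrm M^+=(x=y\Rightarrow x\ge z)$ on $\mathbb Q$ can be solved in polynomial time. Their algorithm relies on the linear order of the quantifier prefix. We ask whether this is necessary, and allow each existential variable to depend on a prescribed set of universal variables. Boolean Horn formulas are known to stay tractable under such Henkin quantifiers. We show that the problem for $\mathrm M^+$ becomes EXPTIME-complete, already when the dependencies come from two linear orders. We also give an algorithm that is polynomial in the size of the instance and of the lattice generated by its dependency sets; the case of a chain is the earlier theorem.

We then prove two dichotomies for Ord-Horn structures with a finite signature. If the structure primitively positively defines $\mathrm M^+$, then its problem is EXPTIME-complete or undecidable. For an arbitrary such structure, the problem is in P under a strengthening of the Guarded Ord-Horn condition, and is coNP-hard otherwise.

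## 1 Introduction

The quantified constraint satisfaction problem $\mathrm{QCSP}(\mathfrak B)$ asks whether a given sentence, built from atomic formulas with $\wedge$, $\exists$, and $\forall$, is true in the structure $\mathfrak B$. All structures in this paper have a finite relational signature. A structure is *temporal* if its domain is $\mathbb Q$ and its relations are first-order definable in $(\mathbb Q;<)$. Without universal quantifiers, temporal constraints were classified by Bodirsky and Kára [3]. With them, classifications are known for structures definable from equality [2, 16] and, up to the distinction between P and coNP-hardness, for the Ord-Horn fragment [13].

### 1.1 Ord-Horn

A relation is *Ord-Horn* (OH) [10] if it is defined by a conjunction of clauses
$$x_1\ne y_1\vee\dots\vee x_k\ne y_k\vee x\le y,$$
where the last disjunct may be missing. In that case the clause is *negative*. A structure is OH if all its relations are, and likewise for the other classes below. We write $\mathrm{Eq}(A)$ for the statement that all variables in the set $A$ are equal.

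The *Guarded Ord-Horn* (GOH) formulas of Chen and Wrona [6] are generated from inequalities $x\le y$, negative clauses, and *strict clauses*
$$\mathrm{Eq}(A)\wedge \mathrm{Eq}(B)\Rightarrow a<b\qquad(a\in A,\ b\in B)$$
by conjunction and by passing from $\psi$ to
$$\textstyle\bigwedge_i x_i\le y_i\ \wedge\ \big(\bigwedge_i x_i=y_i\Rightarrow\psi\big).$$
GOH structures have a tractable QCSP [6]. The remaining tractable cases come from
$$\mathrm M^+(x,y,z):=(x=y\Rightarrow x\ge z),\qquad \mathrm M^-(x,y,z):=(x=y\Rightarrow x\le z).$$

**Theorem 1** (Wrona [14], as stated in [13, Theorem 2]). *If $\mathfrak B$ is OH, then $\mathfrak B$ is GOH, or $\mathrm{QCSP}(\mathfrak B)$ is coNP-hard, or $\mathfrak B$ primitively positively defines $\mathrm M^+$ or $\mathrm M^-$.*

Rydval, Semanišinová, and Wrona [13] showed that $\mathrm{QCSP}(\mathbb Q;\mathrm M^+)$ is in P. This extends to all OH structures preserved by an operation called $\pi\pi$. Their proof system can derive exponentially many clauses. Their algorithm avoids this by testing only sets of universal variables that are, apart from two variables, final segments of the prefix.

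### 1.2 Henkin quantifiers

Is the linear order of the prefix the reason for tractability, or only a convenience? Following Henkin [7], we let the input prescribe a *dependency set* of universal variables for every existential variable. We denote the resulting problem by $\mathrm{DQCSP}(\mathfrak B)$.

Earlier work suggests two opposite answers. Dependency quantified Boolean formulas are NEXPTIME-complete [12], but Bubeck and Kleine Büning [4] showed that the Horn case stays in P. On infinite domains, Henkin quantifiers cause undecidability even in the empty vocabulary [8, 15]. The proofs in [8, 15] compose Skolem functions by means of implications between equalities. We are not aware of an earlier classification of temporal constraints under Henkin quantifiers.

### 1.3 Contributions

The relation $\mathrm M^+$ behaves in neither of these ways.

**Theorem 2.** *$\mathrm{DQCSP}(\mathbb Q;\mathrm M^+)$ is EXPTIME-complete. It remains so if there are two linear orders on the universal variables such that every dependency set is an initial segment of one of them.*

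By the time hierarchy theorem, the problem is therefore not in P. The hard instances are games played by two existential partners, each of whom learns the universal moves in her own order.

The upper bound has a finer form. For an instance $\Phi$ with the set $U$ of universal variables, let $\mathcal L$ be the smallest family that contains $\emptyset$, $U$, and all dependency sets, and is closed under union and intersection. Put $\lambda(\Phi):=|\mathcal L|$.

**Theorem 3.** *If $\mathfrak B$ is an OH structure preserved by $\pi\pi$, then $\mathrm{DQCSP}(\mathfrak B)$ can be solved in time polynomial in $|\Phi|+\lambda(\Phi)$.*

For a linear prefix we have $\lambda(\Phi)\le |U|+1$. Thus Theorem 3 contains the tractability theorem of [13], which our proof does not use. It also gives polynomial time for any fixed number of distinct dependency sets, and for any fixed number of linear prefixes on *disjoint* sets of variables.

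Next, we determine which OH relations can be added to $\mathrm M^+$ without losing decidability. Call a clause *anchored* if it is negative or has one of the forms
$$\mathrm{Eq}(A)\wedge\mathrm{Eq}(B)\Rightarrow a\le b\qquad(a\in A,\ b\in B),\tag{1}$$
$$a_1=b_1\wedge\dots\wedge a_k=b_k\Rightarrow \mathrm{Eq}(\{a_1,\dots,a_k\}).\tag{2}$$
Variables may repeat. A relation is *anchored* if it is defined by a conjunction of anchored clauses. Examples are $\mathrm M^+$, $\mathrm M^-$, and $\mathrm D(x,y,z):=(x=y\Rightarrow x=z)$, whose QCSP is PSPACE-complete [16].

**Theorem 4.** *Let $\mathfrak B$ be an OH structure that primitively positively defines $\mathrm M^+$. If $\mathfrak B$ is anchored, then $\mathrm{DQCSP}(\mathfrak B)$ is EXPTIME-complete. Otherwise it is $\Pi^0_1$-complete, and undecidable already on instances with five universal variables.*

Finally, we locate the border of polynomial time within OH. A GOH formula is *fully guarded* if it is generated without strict clauses, and a relation is fully guarded if it has such a definition. Note that $x<y$ is still available, as $x\le y\wedge x\ne y$.

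**Theorem 5.** *Let $\mathfrak B$ be an OH structure. If $\mathfrak B$ is fully guarded, then $\mathrm{DQCSP}(\mathfrak B)$ is in P. Otherwise it is coNP-hard.*

Section 3 proves Theorem 3 and the exponential upper bounds. Section 4 completes Theorems 2 and 4. Section 5 proves Theorem 5, the only result for which we need Theorem 1.

## 2 Preliminaries

### 2.1 Instances and strategies

We write $[n]=\{1,\dots,n\}$. An instance $\Phi$ of $\mathrm{DQCSP}(\mathfrak B)$ consists of:

- disjoint finite sets $U$ and $X$ of universal and existential variables;
- a dependency set $\Delta(x)\subseteq U$ for each $x\in X$;
- a conjunction $\phi$ of atomic formulas, possibly equalities, over $V:=U\cup X$.

It is convenient to put $\Delta(u):=U$ for $u\in U$.

A *play* of the universal player (UP) is a map $\sigma\in\mathbb Q^U$. A *strategy* of the existential player (EP) assigns a function $\mathbb Q^{\Delta(z)}\to\mathbb Q$ to each $z\in V$, where $u\in U$ receives the projection to $u$. We denote this function by $z$ as well, and write $z(\sigma)$ for its value at the restriction of $\sigma$. The strategy is *winning* if these values satisfy $\phi$ for every play. The instance is *true* if there is a winning strategy. The QCSP is the special case in which $\Delta(x)$ consists of the universal variables to the left of $x$.

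A formula is *primitive positive* (pp) if it is built from atomic formulas with $\wedge$ and $\exists$. All reductions between constraint problems are polynomial-time many-one reductions.

**Lemma 6.** *If all relations of $\mathfrak A$ are pp-definable in $\mathfrak B$, then $\mathrm{DQCSP}(\mathfrak A)$ reduces to $\mathrm{DQCSP}(\mathfrak B)$, adding only existential variables with dependency set $U$. If $\mathfrak B$ pp-defines $\mathrm M^+$, then pp-definability in $(\mathfrak B,\ne)$ suffices for a reduction, and both $|U|$ and $\lambda$ grow by at most one.*

*Proof.* Substitute the definitions and let their bound variables depend on all of $U$. For the second statement, then add one universal variable $v$ on which none of the present existential variables depends, and replace each $a\ne b$ by $\mathrm M^+(a,b,v)$. Finally eliminate $\mathrm M^+$ using the first statement. ∎

### 2.2 Temporal structures

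Whether a tuple belongs to a temporal relation depends only on the relative order of its entries. Reversing the order exchanges $\mathrm M^+$ and $\mathrm M^-$ and does not affect complexity. The only property of $\pi\pi$ that we need is that every OH relation preserved by it is pp-definable in $(\mathbb Q;\mathrm M^+,\ne)$ [13, Section 2.2].

For an equivalence relation $\theta$ on the coordinates of a relation $R$, let $R_\theta$ consist of the tuples of $R$ that are constant on each $\theta$-class. It is pp-definable from $R$. The *kernel* $\ker t$ of a tuple $t$ relates the coordinates at which $t$ has equal entries.

Let $\mathrm{Mg}_k$ be the relation defined by (2).

**Lemma 7.** *For $a\in A$, the clause $\mathrm{Eq}(A)\Rightarrow a\ge z$ has a pp-definition of linear length from $\mathrm M^+$. Every anchored relation is pp-definable in $(\mathbb Q;\mathrm M^+,\mathrm M^-,\mathrm{Mg}_k,\ne)$ for all sufficiently large $k$.*

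*Proof.* The first statement is from [13]. The inequality $a\ge z$ is $\mathrm M^+(a,a,z)$, and the clause for $A\cup\{b\}$ is equivalent to
$$\exists h\ \big((\mathrm{Eq}(A)\Rightarrow a\ge h)\wedge h\ge a\wedge\mathrm M^+(h,b,z)\big).$$
The dual statement holds for $\mathrm M^-$. Clause (1) is equivalent to
$$\exists h\ \big((\mathrm{Eq}(A)\Rightarrow a\le h)\wedge(\mathrm{Eq}(B)\Rightarrow b\ge h)\big).$$
A negative clause $\bigvee_i a_i\ne b_i$ with the set of variables $A$ is the conjunction of (2) and $\exists h\,(h>a_1\wedge(\mathrm{Eq}(A)\Rightarrow a_1\ge h))$. Finally, $k$ can be increased by repeating a pair. ∎

## 3 Identifying the decidable cases

Throughout this section, $\Phi$ is an instance over $(\mathbb Q;\mathrm M^+,\mathrm M^-,\mathrm{Mg}_k)$ for a fixed $k$. Each equality constraint is replaced by two inequalities.

We use a proof system modelled on the one in [13]. There, a fact compares a variable with a value $c$, on the condition that certain universal variables equal $c$. We add a second kind of condition: certain universal variables still have the values from which $c$ was computed.

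**Definition 8.** Let $*$ be a new symbol with $\Delta(*):=\emptyset$.

- A *pattern* is a triple $p=(r,K,A)$ with $r\in X\cup\{*\}$, $K\subseteq\Delta(r)$, and $A\subseteq U\setminus K$. We call $r$ its *root*.
- An *anchor* of a strategy is a triple $(r,s,c)$ with $s\in\mathbb Q^{\Delta(r)}$ and $c\in\mathbb Q$, where $c=r(s)$ unless $r=*$.
- A partial play $\tau$ *fits* $(r,K,A)$ at $(r,s,c)$ if it agrees with $s$ on $K$ and is constantly $c$ on $A$.

Below, $\lhd$ ranges over $\{\le,\ge\}$ and $\rhd$ is its converse. A *fact* is an expression $\mathcal P_\lhd(p,z)$ with $z\in V$ and $K\cup A\subseteq\Delta(z)$. It is *valid* for a strategy if $z(\sigma)\lhd c$ whenever a play $\sigma$ fits $p$ at an anchor $(r,s,c)$.

The components of patterns $p'$ and $p_j$ are written $(r',K',A')$ and $(r_j,K_j,A_j)$. We use the following notation.

- For $S\subseteq U$, put $p\cap S:=(r,K\cap S,A\cap S)$.
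- The *union* of patterns with a common root $r$ is $(r,\bigcup_j K_j,\bigcup_j A_j)$, provided that this is a pattern.
- A pattern *ties* a nonempty set $W\subseteq V$ if it is a union of patterns $p_{w,\lhd}$, one for each $w\in W$ and each $\lhd$, such that all facts $\mathcal P_\lhd(p_{w,\lhd},w)$ have been derived.
- We write $p\leadsto p'$ if $A'\cap(K\cup A)=\emptyset$.

The rules are given in Table 1. Rule (T) is a form of ordered chaining in the sense of Bachmair and Ganzinger [1].

**Table 1.** The proof system. A conclusion $\mathcal P_\lhd(\cdot,*)$ is read as $\bot$.

| Rule | Premises | Conclusions |
|---|---|---|
| (I) | $x\in X$ | $\mathcal P_\lhd((x,\Delta(x),\emptyset),x)$ |
| (I) | $u\in U$ and $r\in X\cup\{*\}$ | $\mathcal P_\lhd((r,\emptyset,\{u\}),u)$ |
| (C) | $\mathrm M^+(a,b,z)$ is in $\phi$, and $p$ ties $\{a,b\}$ | $\mathcal P_\le(p\cap\Delta(z),z)$ |
| (C) | $\mathrm M^-(a,b,z)$ is in $\phi$, and $p$ ties $\{a,b\}$ | $\mathcal P_\ge(p\cap\Delta(z),z)$ |
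| (T) | $\mathcal P_\lhd(p,z)$, $\mathcal P_\rhd(p',z)$, and $p\leadsto p'$ | $\mathcal P_\lhd(p\cap K',r')$ |
| (M) | $\mathrm{Mg}_k(a_1,b_1,\dots,a_k,b_k)$ is in $\phi$; nonempty sets $I_1,\dots,I_m$ with $m\ge2$ partition $[k]$; each $p_j$ ties $\{a_i,b_i: i\in I_j\}$; and $p_i\leadsto p_j$ for $i<j$ | $\mathcal P_\lhd(p_1\cap K_2,r_2)$ for both $\lhd$ |

**Example 9.** Let $U=\{u,v\}$, $X=\{x\}$, $\Delta(x)=\emptyset$, and $\phi=\mathrm M^+(x,u,v)$. The pattern $p=(x,\emptyset,\{u\})$ ties $\{x,u\}$, so (C) gives $\mathcal P_\le(p,v)$. Together with $\mathcal P_\ge((*,\emptyset,\{v\}),v)$, rule (T) yields $\bot$. The derivation describes the play in which the UP copies $x$ to $u$ and chooses a larger $v$.

### 3.1 False instances

**Lemma 10.** *If $\bot$ is derivable, then $\Phi$ is false.*

*Proof.* Fix a winning strategy. We show by induction that every derived fact is valid and that $\bot$ is not derived.

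Rule (I) is immediate. For (C), let $\sigma$ fit $p\cap\Delta(z)$ at an anchor with value $c$. Change $\sigma$ outside $\Delta(z)$ so that it fits $p$. This preserves $z(\sigma)$ and gives $a(\sigma)=b(\sigma)=c$, so the constraint yields the conclusion.

The other two rules need the following claim.

**Claim 11.** *Let $p_1,\dots,p_m$ be patterns with $m\ge2$ and $p_i\leadsto p_j$ for $i<j$. Let $\alpha_j=(r_j,s_j,c_j)$ be anchors for $j=1,2$, such that $s_2$ fits $p_1\cap K_2$ at $\alpha_1$. Then there are anchors $\alpha_3,\dots,\alpha_m$ and a play that fits each $p_j$ at $\alpha_j$.*

*Proof.* Define $\sigma$ by $s_1$ on $K_1$, $c_1$ on $A_1$, $s_2$ on $K_2$, $c_2$ on $A_2$, and $0$ elsewhere. The hypotheses make these prescriptions consistent. For $j=3,\dots,m$ in turn, let $s_j$ be the restriction of the current $\sigma$ to $\Delta(r_j)$, complete it to an anchor $(r_j,s_j,c_j)$, and overwrite $\sigma$ by $c_j$ on $A_j$. This changes nothing on $K_j$, or on $K_i\cup A_i$ for $i<j$. ◁

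For (T), suppose first that $r'\in X$. Let $\tau$ fit $p\cap K'$ at an anchor with value $c$. Apply the claim with the second anchor $(r',\tau|_{\Delta(r')},c')$, where $c'=r'(\tau)$. We obtain a play $\sigma$ with $c'\lhd z(\sigma)\lhd c$, as required. If $r'=*$, then $K'=\emptyset$. Fixing any anchor with root $r$, the same argument gives $c'\lhd c$ for every $c'\in\mathbb Q$, which is impossible.

For (M), choose the first two anchors in the same way. The claim gives a play with $a_i(\sigma)=b_i(\sigma)=c_j$ for all $j$ and $i\in I_j$. The constraint forces $c_2=c_1$. This is the desired conclusion if $r_2\in X$. It is impossible if $r_2=*$, since then $c_2$ is arbitrary. ∎

### 3.2 True instances

**Lemma 12.** *If $\bot$ is not derivable, then $\Phi$ is true.*

*Proof.* A *cell* is a pair $(z,\tau)$ with $z\in V$ and $\tau\in\mathbb Q^{\Delta(z)}$. We construct a strategy by evaluating cells one at a time.

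Along the way, rationals receive *labels*, again one at a time. The label of $c$ is either $(*,\emptyset)$ or a cell $(r,s)$ with $r\in X$ and value $c$, where all entries of $s$ were labelled before $c$. To fit a pattern *at $c$* means to fit it at $(r,s,c)$, where $(r,s)$ is the label of $c$. In particular, the pattern must have root $r$. We observe:

> (†) Suppose that $\tau$ fits $p$ at $c$ and $p'$ at $c'$, and that $c$ was labelled before $c'$. Let $(r',s')$ be the label of $c'$. Then $p\leadsto p'$, and $s'$ fits $p\cap K'$ at $c$.

Indeed, the values of $\tau$ on $K\cup A$ were labelled before $c'$, so they differ from its value $c'$ on $A'$. Moreover, $s'$ agrees with $\tau$ on $K'$.

A labelled rational $c$ is a *$\lhd$-bound* of the cell $(z,\tau)$ if $\tau$ fits $p$ at $c$ for some derivable fact $\mathcal P_\lhd(p,z)$. We call $\le$-bounds *upper bounds* and $\ge$-bounds *lower bounds*.

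**Claim 13.** *Let $c$ be a $\lhd$-bound and $c'$ a $\rhd$-bound of the same cell, with $c$ labelled before $c'$. Then the label of $c'$ is a cell, and $c$ is a $\lhd$-bound of it.*

*Proof.* By (†), rule (T) applies to the two witnessing facts. Since $\bot$ is not derivable, $r'\ne *$. By (†) again, the conclusion of the rule witnesses the claim. ◁

We maintain three conditions for every evaluated cell $(z,\tau)$ with value $d$:

- (a) $d$ and the entries of $\tau$ are labelled;
- (b) $d\lhd c$ for every $\lhd$-bound $c$ of the cell;
- (c) $d$ is both an upper and a lower bound of the cell.

There are two kinds of steps.

*Step 1: give an unlabelled rational the label $(*,\emptyset)$.* By (c) and Claim 13, it is not a bound of any evaluated cell. So the conditions persist.

*Step 2: evaluate a cell $(z,\tau)$ whose entries are labelled.* Every lower bound of this cell is at most every upper bound. For two distinct bounds, this follows from Claim 13 and from (b), applied to the label of the later bound.

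If some $d$ is both an upper and a lower bound, then $d$ is unique and we use it as the value. By (I), this happens with $d=\tau(z)$ whenever $z\in U$.

Otherwise $z\in X$. Choose an unlabelled $d$ strictly above the finitely many lower bounds and strictly below the finitely many upper bounds. Give $d$ the label $(z,\tau)$ and use it as the value. The new cell satisfies (a) and (b), and it satisfies (c) by (I).

We must also check (b) when $d$ is a $\lhd$-bound of an earlier cell with value $e$. By (c), $e$ is a $\rhd$-bound of that cell. Claim 13 shows that $e$ is a $\rhd$-bound of $(z,\tau)$. Hence $d\rhd e$ by the choice of $d$, as required.

Fix an enumeration of $\mathbb Q$. In each round, apply Step 1 to the first unlabelled rational. Then apply Step 2 to the finitely many unevaluated cells whose entries are labelled at that moment. In the limit, every cell is evaluated, and we have a strategy satisfying (a)–(c).

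Let $\sigma$ be a play. If all variables of a nonempty set $W$ have the value $c$ at $\sigma$, then $\sigma$ fits at $c$ some pattern that ties $W$. Indeed, take the union of the patterns supplied by (c). It is a pattern, because $\sigma$ equals $c$ on each of their sets $A$ and differs from $c$ on each of their sets $K$.

Consequently, all constraints $\mathrm M^\pm(a,b,z)$ hold at $\sigma$, by (C) and (b). Suppose that a constraint $\mathrm{Mg}_k(a_1,b_1,\dots,a_k,b_k)$ fails. Then $a_i(\sigma)=b_i(\sigma)$ for all $i$, and these pairs take $m\ge2$ distinct values. List them as $c_1,\dots,c_m$ in the order of labelling, and let $I_j$ index the pairs with value $c_j$. By (†), rule (M) applies. Thus the label of $c_2$ is a cell, and $c_1$ is both an upper and a lower bound of it. Now (b) gives $c_2=c_1$, a contradiction. ∎

**Corollary 14.** *If $\mathfrak B$ is anchored, then $\mathrm{DQCSP}(\mathfrak B)$ can be solved in time $2^{O(|U|)}|\Phi|^{O(1)}$.*

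*Proof.* Apply Lemmas 6 and 7. There are at most $2|V|(|V|+1)3^{|U|}$ facts, and every rule uses a bounded number of them. So the closure under the rules can be computed in the stated time. ∎

### 3.3 Instances with a small lattice

For $\mathrm M^+$ alone, it is enough to know which of a few sets the component $A$ of a pattern can avoid. These sets play the role of the final segments in [13].

*Proof of Theorem 3.* By Lemma 6, we may assume that $\mathfrak B=(\mathbb Q;\mathrm M^+)$. Every derivable fact has $K\in\mathcal L$. Moreover, $\ge$-facts arise only from (I) and (T), and (T) only shrinks the pattern of a $\ge$-fact. Hence every derivable $\ge$-fact satisfies
$$A=\emptyset,\qquad\text{or}\qquad K=\emptyset\text{ and }|A|=1.\tag{3}$$

Let $\mathcal T$ consist of the sets $L$ and $L\cup\{u\}$ with $L\in\mathcal L$ and $u\in U$. It is closed under union and intersection with members of $\mathcal L$. The *profiles* of a fact $\mathcal P_\le((r,K,A),z)$ are the tuples $(r,K,z,T)$ with $T\in\mathcal T$ and $T\cap A=\emptyset$.

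The algorithm applies the rules to stored facts until nothing changes. It stores every new $\ge$-fact. It stores a $\le$-fact only if that fact has a profile which no stored fact has. It rejects if it derives $\bot$, and accepts otherwise. The numbers of profiles and of derivable $\ge$-facts are polynomial in $|\Phi|+\lambda(\Phi)$, and so is the running time. Rejection is correct by Lemma 10.

Suppose that the algorithm accepts. We show by induction on derivations that:

- every derivable $\ge$-fact is stored;
- every profile of a derivable $\le$-fact belongs to a stored fact;
- $\bot$ is not derivable.

It suffices to repeat the last inference with stored premises, obtaining the same $\ge$-fact, the required profile, or $\bot$. Rule (I) needs no argument. By induction, a $\le$-premise whose set $A$ avoids $T'\in\mathcal T$ has a stored *$T'$-substitute*: a fact that differs at most in $A$ and still avoids $T'$.

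*Case 1: rule (C).* Let $p=(r,K,A)$ tie $\{a,b\}$, and let $T\in\mathcal T$ avoid $A\cap\Delta(z)$. Then $T':=K\cup(T\cap\Delta(z))$ lies in $\mathcal T$ and avoids $A$. Replace the $\le$-premises by $T'$-substitutes. The union of the patterns is still defined, has the same $K$, and yields a conclusion that avoids $T$.

*Case 2: rule (T) with $\lhd$ equal to $\ge$.* By (3), $K\cup A\in\mathcal T$. Replace the second premise by a $(K\cup A)$-substitute. The conclusion is unchanged.

*Case 3: rule (T) with $\lhd$ equal to $\le$.* Let $T\in\mathcal T$ avoid $A\cap K'$, taking $T=\emptyset$ if the conclusion is $\bot$. By (3) for the second premise, $T':=A'\cup(T\cap K')$ lies in $\mathcal T$. It avoids $A$. Replace the first premise by a $T'$-substitute. The rule still applies and gives $\bot$ or the required profile.

By Lemma 12, $\Phi$ is true. ∎

## 4 Identifying the hard cases

### 4.1 Two linear orders

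As in [16], we represent truth by equality with a reference variable $y$. The difficulty is to express that a universal variable $s_i$ is false. For this we use an existential variable $r$ that depends only on $s_1,\dots,s_m$. When $y=r(0,\dots,0)$, the condition $s_i=0$ serves as the negation of $s_i=y$. A second linear order allows us to test this condition for each $i$ separately.

*Proof of Theorem 2.* Membership follows from Corollary 14. For hardness, we first pass to an intermediate problem.

A *program* over bits $\beta_1,\dots,\beta_m$ has finitely many predicates, including one called $\mathit{goal}$. Each predicate has a *scope*, which is an initial or a final segment of $[m]$. The scope of $\mathit{goal}$ is $[m]$. The program consists of rules $q\leftarrow\ell_1\wedge\dots\wedge\ell_k$, where $q$ is a predicate and each $\ell_j$ is a predicate or a literal. A *model* interprets each predicate as a Boolean function of the bits in its scope, so that all rules hold for every $\beta\in\{0,1\}^m$. The program is *consistent* if it has a model in which $\mathit{goal}$ is always false.

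**Claim 15.** *Consistency of programs is EXPTIME-hard.*

*Proof.* EXPTIME equals alternating polynomial space [5]. Take such a machine and an input. Encode the configurations by $n$ bits, and assume that each has two successors $N_0(w),N_1(w)$, with halting configurations being their own successors. Put $m=2n$ and $\beta=(w,w')$. Let $P,Q_0,Q_1$ have the bits of $w$ as their scope, and let $P'$ have the bits of $w'$. For $j=0,1$, take the rules
$$\begin{aligned}
P&\leftarrow[w\text{ is halting and accepting}], & P'&\leftarrow P\wedge[w'=w],\\
P&\leftarrow Q_j\wedge[w\text{ is existential}], & Q_j&\leftarrow P'\wedge[w'=N_j(w)],\\
P&\leftarrow Q_0\wedge Q_1, & \mathit{goal}&\leftarrow P\wedge[w\text{ is initial}].
\end{aligned}$$
Each bracket is computed by a polynomial-size circuit with negations only at the inputs. Implement it with one predicate of scope $[m]$ per gate. In the least model, $P$ holds at a configuration exactly if the machine accepts from it. So the program is consistent exactly if the input is rejected, and EXPTIME is closed under complement. ◁

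Given a program, we take universal variables in the two orders
$$y,s_1,\dots,s_m,y',v\qquad\text{and}\qquad y',s_m,\dots,s_1,y,v.$$
There are existential variables $r,r'$ with
$$\Delta(r)=\{y,s_1,\dots,s_m\},\qquad \Delta(r')=\{y',s_1,\dots,s_m\}.$$
The other existential variables are *flags*. A flag $q$ has a scope and a reference $y_q\in\{y,y'\}$. It depends on $y_q$ and on the $s_i$ with $i$ in its scope. The flags are:

- the predicates, with reference $y$ if the scope is an initial segment, and $y'$ otherwise;
- $t_i$ and $f_i'$, with scope $\{1,\dots,i\}$ and reference $y$;
- $f_i$, with scope $\{i,\dots,m\}$ and reference $y'$.

In the rules, replace $\beta_i$ by $t_i$ and $\neg\beta_i$ by $f_i$. The constraints are:

1. $r=r'$, and $q\ge y_q$ for every flag $q$;
2. $\mathrm M^+(y,s_i,t_i)$ and $\mathrm M^+(y,r,f'_i)$, for every $i$;
3. $\mathrm{Eq}(\{y,y',f'_i\})\Rightarrow y\ge f_i$, for every $i$;
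4. $\mathrm{Eq}(\{y,y',\ell_1,\dots,\ell_k\})\Rightarrow y\ge q$, for every rule $q\leftarrow\ell_1\wedge\dots\wedge\ell_k$;
5. $\mathrm M^+(y,\mathit{goal},v)$.

By Lemmas 6 and 7, this yields an instance over $\mathrm M^+$ of the required form. We show that the program is consistent if and only if the instance is true.

"$\Rightarrow$" Take a model in which $\mathit{goal}$ is always false. Interpret $t_i$ as $\beta_i$, and both $f_i$ and $f_i'$ as $\neg\beta_i$. The EP plays $r=r'=1+\max_i s_i$. For a flag $q$, she reads $\beta_i$ as the truth value of $s_i=y_q$. She plays $y_q$ if $q$ is true at these bits, and $y_q+1$ otherwise. This respects the dependency sets.

Item 1 and the first half of item 2 are immediate. If $y=r$, then $s_i\ne y$, so $f_i'=y$. If $y=y'$, then all flags read the same bits, which gives items 3 and 4. Item 5 holds because $\mathit{goal}=y+1$.

"$\Leftarrow$" Take a winning strategy. Since $r=r'$ at every play, $r$ depends only on $s_1,\dots,s_m$. Let $c$ be its value when these are all $0$. For $\beta\in\{0,1\}^m$, let $\sigma_\beta$ be the play
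$$y=y'=c,\qquad v=c+1,\qquad s_i=\begin{cases}c&\text{if }\beta_i=1,\\0&\text{if }\beta_i=0.\end{cases}$$
Declare a predicate $q$ true at $\beta$ if $q(\sigma_\beta)=c$. This depends only on the bits in its scope. All flags are at least $c$ at these plays.

If $\beta_i=1$, then $t_i(\sigma_\beta)=c$ by item 2. Suppose that $\beta_i=0$, and obtain $\gamma$ from $\beta$ by setting the first $i$ bits to zero. By item 2, $f_i'(\sigma_\gamma)=f'_i(\sigma_{0\dots0})=c$. By item 3, $f_i(\sigma_\gamma)=c$. Since $\gamma$ and $\beta$ agree on $\{i,\dots,m\}$, we get $f_i(\sigma_\beta)=c$.

Thus the flag of every true literal has the value $c$. Item 4 shows that we have a model, and item 5 that $\mathit{goal}$ is always false in it. ∎

### 4.2 Undecidable expansions

A *switch* is a temporal relation $\mathrm{Sw}(g,y,a,b)$ with two properties:

- it entails $(g=y\Rightarrow a<b)$;
- for some nonempty open intervals $J,Z$, it is equivalent to this implication on $J\times\mathbb Q\times Z\times Z$.

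Switches resemble the separated M-relations of [13]. We obtain one from a minimal counterexample to being anchored.

**Lemma 16.** *If an OH relation $R$ is not anchored, then $(\mathbb Q;R,\mathrm M^+,\ne)$ pp-defines a switch.*

*Proof.* Choose $t\notin R$ satisfying every anchored clause entailed by $R$. For an equivalence relation $\theta\subseteq\ker t$, write $i\le_\theta j$ if $s_i\le s_j$ for all $s\in R_\theta$. Call a pair $(a,b)$ *bad* for $\theta$ if $a\le_\theta b$ and $t_a>t_b$.

The tuple $t$ violates a clause in an OH definition of $R$. That clause is not negative, so some $\theta$ has a bad pair. Fix an inclusion-minimal such $\theta$. Then choose a bad pair $(a,b)$ whose interval
$$I=\{i: a\le_\theta i\le_\theta b\}$$
is inclusion-minimal. Write $i\sim j$ if $i\le_\theta j\le_\theta i$. For each $i\in I$, one of $(a,i)$ and $(i,b)$ is bad. Minimality of $I$ therefore gives $i\sim b$ or $i\sim a$.

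The set $I$ is a union of $\theta$-classes. We claim that some class with at least two elements lies outside $I$. Suppose not.

*Case 1: $a\sim b$.* Then $R$ entails the clause whose premises are $x_i=x_j$ for all $(i,j)\in\theta\cap I^2$ and whose conclusion is $\mathrm{Eq}(I)$. It has the form (2), and $t$ violates it.

*Case 2: $a\not\sim b$.* Then $I$ consists of two $\sim$-classes $A\ni a$ and $B\ni b$. The tuple $t$ is constant on each of them, since otherwise there would be a bad pair with a smaller interval. So $t$ violates the entailed clause $\mathrm{Eq}(A)\wedge\mathrm{Eq}(B)\Rightarrow x_a\le x_b$, which has the form (1).

Both cases contradict the choice of $t$. So there are distinct $\theta$-equivalent $i,j\notin I$. Since $i\notin I$, some $s\in R_\theta$ satisfies
$$s_i=s_j<s_a\le s_b\qquad\text{or}\qquad s_a\le s_b<s_i=s_j.\tag{4}$$
Obtain $\theta'$ from $\theta$ by making $\{j\}$ a class of its own. By minimality of $\theta$, some $s'\in R_{\theta'}$ has $s'_a>s'_b$. It does not lie in $R_\theta$, so $s'_i\ne s'_j$.

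Choose $\gamma$ strictly separating $s_i$ from $s_a$ and $s_b$. For small $\varepsilon>0$ and large $N$, put
$$w_l:=s'_l+\varepsilon s_l+\begin{cases}N&\text{if }s_l>\gamma,\\0&\text{otherwise.}\end{cases}$$
Every equality between entries of $w$ holds in both $s$ and $s'$. Every weak inequality common to $s$ and $s'$ holds in $w$. Hence $w$ satisfies all OH clauses that $s$ and $s'$ both satisfy, and $w\in R_{\theta'}$. Also $w_i\ne w_j$ and $w_a>w_b$, and the entries $w_i,w_j$ lie on the same side of $w_a,w_b$ as in (4).

Let $S$ be the projection of $R_{\theta'}$ to $(i,j,a,b)$ if $w_i<w_j$, and to $(j,i,a,b)$ otherwise. Then $S(g,g,a',b')$ entails $a'\le b'$. Define
$$\mathrm{Sw}(g,y,a,b):=\exists h,a',b'\ \big(g\le h\wedge\mathrm M^+(g,y,h)\wedge S(g,h,a',b')\wedge a<a'\wedge b'<b\big).$$
If $g=y$, then $h=g$, so $a<b$.

Choose $J$ below $Z$ in the first alternative of (4), and above $Z$ in the second. Let $g\in J$ and $a,b\in Z$. If $g=y$ and $a<b$, take $h=g$ and choose $a',b'$ between $a$ and $b$, ordered as in $s$. If $g\ne y$, take $h\in J$ above $g$, and $a',b'\in Z$ with $b'<\min(a,b)$ and $a'>\max(a,b)$. The tuples $s$ and $w$, respectively, show that $S(g,h,a',b')$ holds. ∎

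The next reduction composes Skolem functions through equality tests, an idea from [8, 15].

**Lemma 17.** *If $\mathrm{Sw}$ is a switch, then $\mathrm{DQCSP}(\mathbb Q;\mathrm{Sw},<)$ is $\Pi^0_1$-hard on instances with four universal variables.*

*Proof.* We reduce from non-halting of deterministic two-counter machines started with zero counters [9]. An instruction either increments a counter, or tests it for zero and decrements it if it is positive. After each instruction, insert an increment of a third counter.

Let $U=\{y_0,y_1,y_2,y_3\}$. There are existential variables $e$ and $g_0,\dots,g_3$, with $\Delta(e)=\emptyset$ and $\Delta(g_i)=\{y_i\}$. The remaining existential variables are *nodes*:

- $x_q$ for each state $q$, depending on $y_1,y_2,y_3$;
- $x'_q$ for each state $q$ with an instruction on counter $i$, depending on $U\setminus\{y_i\}$;
- $b_j$ for $j=0,1,2$, depending on $y_1,\dots,y_j$.

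Let $b_3$ denote $x_q$ for the initial state $q$. Write $a\xrightarrow{g=y}b$ for $\mathrm{Sw}(g,y,a,b)$. We impose $x_{\mathrm{halt}}<b_0$ and $b_{j-1}\xrightarrow{e=y_j}b_j$ for $j\in[3]$. If $q$ increments counter $i$ and moves to $q'$, we add
$$x_q\xrightarrow{g_i=y_0}x'_q\xrightarrow{g_0=y_i}x_{q'}.$$
If $q$ moves to $q'$ when counter $i$ is zero, and otherwise decrements it and moves to $q''$, we add
$$x_q\xrightarrow{e=y_i}x_{q'},\qquad x_q\xrightarrow{g_0=y_i}x'_q\xrightarrow{g_i=y_0}x_{q''}.$$

Suppose that there is a winning strategy. Represent the value $n$ of counter $i$ by $(g_0\circ g_i)^n(e)$. Associate with a configuration in state $q$ the value of $x_q$ at these representatives. Each step of the machine strictly increases this value. For an increment or decrement, we see this by changing $y_i$ between the two arrows, which $x_q'$ does not notice. Likewise, the value of the initial configuration exceeds $b_0$. A halting run would give $b_0<b_0$.

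Conversely, suppose that the machine does not halt. Fix $e\in J$ and an injection $g\colon\mathbb Q\to J\setminus\{e\}$ without periodic points. For example, enumerate $\mathbb Q$ and send each element to an unused later element of $J\setminus\{e\}$. Interpret every $g_i$ as $g$.

Form a digraph on the cells of the nodes. For every arrow from $a$ to $b$ and every play satisfying its condition, draw an arc between the corresponding cells of $a$ and $b$. Treat $x_{\mathrm{halt}}<b_0$ as an arrow without a condition. Each cell has at most one successor, because $g$ is injective and omits $e$.

The walk from $b_0$ follows the run of the machine, so it does not return to $b_0$. Any other cycle would execute $k\ge1$ increments of the third counter and no other instruction on that counter. This would give a fixed point of $g^{2k}$. So the digraph is acyclic.

Extend it to a linear order, and embed this countable order in $Z$. This interprets the nodes. All implications hold, and so do all switch constraints, by the choice of the ranges $J$ and $Z$. ∎

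*Proof of Theorem 4.* The anchored case follows from Corollary 14, Theorem 2, and Lemma 6. Otherwise, Lemmas 16, 17, and 6 give $\Pi^0_1$-hardness with five universal variables.

For membership in $\Pi_1^0$, replace the existential variables by Skolem terms and the relations by their definitions over $<$. Add the axioms of dense linear orders without endpoints. By the theorems of Löwenheim–Skolem and Cantor, the resulting first-order sentence is satisfiable exactly if the instance is true. ∎

## 5 Identifying the tractable cases

A GOH formula is a conjunction of inequalities, negative clauses, strict clauses, and implications $\bigwedge_i x_i=y_i\Rightarrow\psi$ whose guards $x_i\le y_i$ are also conjuncts. We *reduce* it by applying the following steps exhaustively:

- delete inequalities $x\le x$;
- replace an implication by its conclusion if all its premises have the form $x=x$;
- replace an unconditional strict clause $a<b$ by $a\le b\wedge a\ne b$.

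Identifying variables and reducing preserve both GOH and fully guarded formulas. We use the following immediate observation.

> (‡) An assignment satisfies a reduced formula if it satisfies the negative and strict conjuncts, and satisfies every conjunct $x\le y$ strictly.

We shall build strategies from terms. For an instance $\Phi$, regard each $x\in X$ as a function symbol with arguments indexed by $\Delta(x)$. Let $\mathbb T$ be the set of terms over these symbols and a countably infinite set of *atoms*. For $\sigma\in\mathbb T^U$, put $u^\sigma:=\sigma(u)$ for $u\in U$, and $x^\sigma:=x(\sigma|_{\Delta(x)})$ for $x\in X$. Any bijection $\mathbb T\to\mathbb Q$ turns the maps $\sigma\mapsto z^\sigma$ into a strategy.

**Lemma 18.** *Let $H$ be an acyclic digraph on $\mathbb T$. Suppose that every directed path from or to an atom consists of terms containing that atom. Then some bijection $\mathbb T\to\mathbb Q$ strictly increases along all arcs of $H$.*

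*Proof.* Build finite partial injections that respect the transitive closure of $H$. Alternately place the next unplaced term, using density, and assign the next unused rational to an atom that occurs in no term placed so far. ∎

**Lemma 19.** *If $\mathfrak B$ is fully guarded, then $\mathrm{DQCSP}(\mathfrak B)$ is in P.*

*Proof.* Substitute fully guarded definitions for the constraints and reduce. Let $G$ be the digraph on $V$ with an arc $x\to y$ for every conjunct $x\le y$. Say that $z$ *sees* $u\in U$ if $z$ is $u$, or if $z\in X$ and $u\in\Delta(z)$. The algorithm has three steps.

1. Reject if a directed path, in either direction, joins some $u\in U$ with a variable that does not see $u$.
2. If $G$ has a cycle, choose distinct $x,z$ on it with $x\in X$, which is possible by step 1. Replace $x$ by $z$. If $z\in X$, replace $\Delta(z)$ by $\Delta(x)\cap\Delta(z)$. Reduce and restart.
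3. Read each $x\in X$ as the term $x(\Delta(x))$. Reject if, for some negative conjunct $\bigvee_i a_i\ne b_i$, the equations $a_i=b_i$ have a common unifier. Otherwise accept.

The running time is polynomial, using [11] for unification.

Rejection in step 1 is correct because the UP can vary $u$ alone. In step 2, every winning strategy gives $x$ and $z$ the same value at every play. A function on $\mathbb Q^U$ that is determined by each of two sets of coordinates is determined by their intersection. If $z\in U$, then $x$ sees $z$ and can copy it. So step 2 gives an equivalent instance. In step 3, evaluating a unifier under any strategy gives a play that violates the conjunct.

Suppose that the algorithm accepts. Let $H$ have the arcs $x^\sigma\to y^\sigma$ for all arcs $x\to y$ of $G$ and all $\sigma\in\mathbb T^U$. Every variable reached in $G$ by a nonempty path from $u\in U$ is existential and sees $u$.

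Consider a walk in $H$ from a term $t$ whose first arc comes from an arc of $G$ leaving $U$. We claim that every later term has the form $y^\sigma$, where $y\in X$ is reachable from some $u\in U$ and $t$ is a subterm of $\sigma(u)$. This holds after the first arc. If the next arc comes from an arc leaving $X$, then that arc leaves $y$ and preserves the argument $\sigma(u)$. If it comes from an arc leaving some $u'\in U$, then the whole current term becomes the argument at $u'$. This proves the claim. In particular, $t$ is a proper subterm of every later term.

The dual statement holds for walks whose last arc comes from an arc entering $U$. So a cycle in $H$ could use only arcs between existential variables, and would project to a cycle in $G$. Thus $H$ is acyclic, and the same two statements give the condition on atoms in Lemma 18.

The resulting strategy satisfies all conjuncts $x\le y$ strictly. It satisfies the negative conjuncts by step 3. By (‡), it is winning. ∎

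We turn to the other GOH structures. Put
$$\mathrm M^+_<(x,y,z):=(x=y\Rightarrow x>z),\qquad \mathrm M^-_<(x,y,z):=(x=y\Rightarrow x<z).$$

**Lemma 20.** *A GOH relation $R$ that is not fully guarded pp-defines $\mathrm M^+_<$ or $\mathrm M^-_<$.*

*Proof.* We use induction on the arity. Let $\phi$ be a reduced GOH definition of $R$. For each conjunct $x\le y$, identifying $x$ and $y$ gives a pp-definable GOH relation of smaller arity. By induction, we may assume that each of these has a fully guarded definition $\phi_{xy}$.

Conjoin all formulas $x\le y\wedge(x=y\Rightarrow\phi_{xy})$ and all negative clauses entailed by $R$. The result is fully guarded and entailed by $R$, so some $t\notin R$ satisfies it. This $t$ satisfies every conjunct $x\le y$ strictly. By (‡), it violates a strict conjunct of $\phi$.

For $\theta\subseteq\ker t$, define a digraph $G_\theta$ on the $\theta$-classes. It has an arc $[x]\to[y]$ for each conjunct $x\le y$. It also has an arc $[a]\to[b]$ for each strict conjunct $\mathrm{Eq}(A)\wedge\mathrm{Eq}(B)\Rightarrow a<b$ with $A\subseteq[a]$ and $B\subseteq[b]$. A tuple with kernel $\theta$ satisfies the negative conjuncts, because $t$ does. By (‡), it lies in $R$ if it strictly increases along all arcs.

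The digraph $G_{\ker t}$ is acyclic. Indeed, $R_{\ker t}$ is nonempty because $t$ satisfies all entailed negative clauses, so no cycle contains an arc of the second kind. Along arcs of the first kind, $t$ strictly increases. Every $G_\theta$ maps homomorphically to $G_{\ker t}$ and is therefore acyclic too.

Choose a minimal $\theta\subseteq\ker t$ such that $G_\theta$ has an arc $[a]\to[b]$ with $t_a\ge t_b$. Since $G_{\ker t}$ has no loops, $t_a>t_b$. The arc comes from a strict conjunct with sets $A\ni a$ and $B\ni b$, which are not both singletons. Suppose that $y\in A\setminus\{a\}$; the other case is dual. Obtain $\theta'$ by making $\{y\}$ a class of its own.

By minimality, $t$ strictly increases along all arcs of $G_{\theta'}$. Since $t_a=t_y>t_b$, no path in $G_{\theta'}$ leads from $[a]$ or $[y]$ to another of the classes $[a],[y],[b]$. A path from $[b]$ to $[a]$ or $[y]$ would close a cycle in $G_\theta$. So every linear order on these three classes extends to a topological order of $G_{\theta'}$.

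Hence the projection $S$ of $R_{\theta'}$ to $(a,y,b)$ contains all injective triples. A topological order of $G_\theta$ shows that it also contains the triples with $a=y<b$. Moreover, $S$ entails $a=y\Rightarrow a<b$. Thus $S(b,b,z)$ defines $b<z$, and
$$\exists b\ \big(S(a,y,b)\wedge S(b,b,z)\big)$$
defines $\mathrm M^-_<(a,y,z)$. ∎

**Lemma 21.** *$\mathrm{DQCSP}(\mathbb Q;\mathrm M^-_<)$ is coNP-hard.*

*Proof.* Note that $\mathrm M^-_<(x,x,z)$ defines $x<z$. Take a propositional formula with clauses $C_1,\dots,C_m$ and $n$ variables. Let $U=\{y_0,\dots,y_m\}$. The existential variables are:

- $a_j$ for $0\le j\le m$, with $\Delta(a_j)=U\setminus\{y_j\}$;
- $b_0,\dots,b_n$, with dependency set $U$;
- $w_\ell$ for each literal $\ell$, with $\Delta(w_\ell)=U\setminus\{y_j: j\in[m],\ \ell\in C_j\}$.

Put $a_{m+1}:=b_0$. Impose $\mathrm M^-_<(a_j,y_j,a_{j+1})$ for $0\le j\le m$. Impose $b_{i-1}<w_\ell<b_i$ for both literals $\ell$ of the $i$-th variable, and finally $b_n<a_0$. We show that the instance is true exactly if the formula is unsatisfiable.

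Suppose that there are both a satisfying assignment and a winning strategy. Start from the zero play. For $j=0,\dots,m$, reset $y_j$ to the current value of $a_j$, and pass to $a_{j+1}$. Then pass through the $b_i$ and the $w_\ell$ of the true literals. At $w_\ell$, reset to zero all $y_j$ with $\ell\in C_j$. Finally return to $a_0$.

No reset changes the value of the current variable, and every move to the next variable increases the value. At the end $y_1,\dots,y_m$ are zero again, so $a_0$ has its initial value. This is a contradiction.

Now suppose that the formula is unsatisfiable. Let $H$ have an arc $x^\sigma\to z^\sigma$ whenever a constraint requires $x<z$ at $\sigma\in\mathbb T^U$. Atoms are isolated in $H$. By Lemma 18, it suffices to show that $H$ is acyclic.

A cycle decomposes into rounds, each leading from one term with head $a_0$ to the next. A round selects one literal per variable, so it misses all literals of some clause $C_j$. The first term of the round is the argument at $y_0$ of its $a_j$-term. That $a_j$-term becomes the argument at $y_j$ of the next term. All remaining variables of the round depend on $y_j$, so it stays there. Hence the first term of each round is a proper subterm of the last, and there is no cycle. ∎

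*Proof of Theorem 5.* The first statement is Lemma 19. Suppose that $\mathfrak B$ is not fully guarded, and apply Theorem 1. If $\mathfrak B$ is GOH, then hardness follows from Lemmas 20, 21, and 6, up to reversing the order. If $\mathrm{QCSP}(\mathfrak B)$ is coNP-hard, then so is the more general problem $\mathrm{DQCSP}(\mathfrak B)$. If $\mathfrak B$ pp-defines $\mathrm M^+$ or $\mathrm M^-$, then $\mathrm{DQCSP}(\mathfrak B)$ is even EXPTIME-hard by Theorem 2. ∎

## 6 Open questions

Two questions remain within OH.

*Question 1:* Which OH structures that pp-define neither $\mathrm M^+$ nor $\mathrm M^-$ have a decidable DQCSP?

*Question 2:* What is the exact complexity for GOH structures that are not fully guarded?

Outside OH, the proof of Lemma 12 no longer applies, since the values allowed for a cell need not form an interval.

*Question 3:* Is $\mathrm{DQCSP}(\mathbb Q;\ x\ne y\vee x\ge z_1\vee x\ge z_2)$ decidable?
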